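# Discriminating Traces Is Hard to Approximate Within a Nearly Linear Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** If one conjunction of predicates explains the running times of almost all of $N$ execution traces, how good an explanation can be found efficiently? Tizpaz-Niari et al. proved that finding a maximum likelihood conjunctive discriminant is NP-hard. We determine the exponent of the best approximation ratio for the negative log-likelihood. With two labels, the ratio $N$ is achievable, while $N^{1-\varepsilon}$ is not, for any $\varepsilon>0$, unless NP has deterministic quasi-polynomial-time algorithms. In fact, it is hard to distinguish instances in which some conjunction mislabels at most $N^\varepsilon$ traces from instances in which every conjunction mislabels nearly half of them. The same lower bound of $N^{1-\varepsilon}$ follows for minimizing the disagreements of a monomial on $N$ examples and for Red-Blue Set Cover on $N$ elements. The proof combines the polynomial method with an integrability argument for vector fields.

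## 1 Introduction

An analyst who sees that some runs of a program are slow wants a property that separates them from the fast runs. Tizpaz-Niari, Černý, Chang, Sankaranarayanan and Trivedi [1] formalized this task as *trace-set discrimination*. Their main theorem states that finding the most likely conjunctive discriminant is NP-hard.

Since timing labels are noisy, an approximately optimal discriminant would often suffice. Results on monomials and covering problems [3, 7, 8] already limit the quality of such an approximation. To our knowledge, however, the factors established under worst-case assumptions are $N^{o(1)}$, where $N$ is the number of traces. The strongest have the form $2^{(\log N)^{1-o(1)}}$.

Our contributions are as follows.

- We show that it is hard to distinguish $N^\varepsilon$ mislabeled traces from $N/2-N^{1-\gamma}$ mislabeled traces, where $\gamma=\gamma(\varepsilon)>0$ (Theorem 1). A constant prediction mislabels $N/2$.
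- We deduce that the two-label problem is hard to approximate within $N^{1-\varepsilon}$. A simple algorithm achieves the ratio $N$, so the exponent is optimal. We also observe that with three or more labels no finite ratio is possible unless P = NP (Theorem 2).
- We prove the algebraic statement behind the lower bound. It associates with a formula a family of low-degree surfaces that overlap heavily if the formula is satisfiable and overlap little otherwise (Theorem 3).

The two-label lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{QP}$, where $\mathrm{QP}=\bigcup_c\mathrm{DTIME}(2^{(\log n)^c})$. This assumption is stronger than $\mathrm P\ne\mathrm{NP}$. The ratio is measured in the number of traces. Our instances have up to $N^{(\log N)^\varepsilon}$ predicates, and we do not claim a factor polynomial in the number of predicates.

## 2 The Reduction by Example

This section is informal. Suppose a quantity $a$ is carried along paths in the plane by the rule $da=x_1\,dx_2$. The rule can be obeyed on every line. No function of position obeys it, because a trip around a square changes $a$ by the enclosed area. To obey it in all directions, we must add a dimension that records $a$.

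Now take $M$ position coordinates and impose a rule $da_{ij}=x_i\,dx_j$ for each pair $i<j$. The enclosed areas can be varied independently, so $\binom M2$ extra dimensions are needed. Thus many copies of an unsolvable system can force a dimension much larger than that of the space of positions.

We encode a formula as a system of differential equations and place many copies of it on an $M$-dimensional space over a finite field. A predicate is a solution along one affine subspace of constant dimension. A good conjunction must select solutions along many subspaces while keeping the union of their graphs small. If the formula is satisfiable, the restrictions of one global solution achieve this. Conversely, a small union yields a formal manifold of dimension $O(M)$. That dimension is too small to record the obstructions of all the copies, so one copy has a true solution.

## 3 Approximate Trace-Set Discrimination

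We use the model of [1]. Logarithms are binary unless written $\ln$, and probabilities in the input are rational.

**Definition 1 (Traces and Discriminants).** An instance has predicates $p_1,\dots,p_m$, labels $\ell_1,\dots,\ell_K$, and traces $\langle\tau_i,d_i\rangle$ for $i\in[N]$. Here $\tau_i$ assigns truth values to the predicates and $d_i$ is a distribution on the labels. A *conjunctive discriminant* $\Psi=\langle\varphi_1,\dots,\varphi_K\rangle$ consists of conjunctions of unnegated predicates, where $\varphi_K$ is the empty conjunction $\mathtt{true}$. It gives a trace the label $\Psi(\tau)=\ell_j$ for the least $j$ with $\tau\models\varphi_j$.

**Definition 2 (Likelihood, Loss and Errors).** The *likelihood* of $\Psi$ is $\lambda(\Psi)=\prod_i d_i(\Psi(\tau_i))$, and its *loss* is $-\ln\lambda(\Psi)$. When $K=2$, we identify $\Psi$ with $\varphi_1$. A trace then *prefers* its more probable label, with ties going to $\ell_1$. An *error* is a trace that does not receive its preferred label.

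The integer program of [1] optimizes exactly this loss. Our main result is the following.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a deterministic quasi-polynomial-time algorithm that maps a 3-CNF formula $\Phi$ to a two-label instance with $N$ traces and $m\le N^{(\log N)^\varepsilon}$ predicates. Each label is preferred by half of the traces, and each trace gives its preferred label probability $1-1/N$. Moreover:*

1. *If $\Phi$ is satisfiable, some monotone conjunction makes at most $N^\varepsilon$ errors.*
2. *If $\Phi$ is unsatisfiable, every conjunction makes at least $N/2-N^{1-\gamma}$ errors, even if negated predicates are allowed.*

The proof occupies Sections 4 and 5. In it, $N$ can be made larger than any given constant. We first derive the consequences.

**Theorem 2.** *Consider the problem of finding a conjunctive discriminant of minimum loss.*

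1. *For $K=2$, there is a polynomial-time $N$-approximation.*
2. *For $K=2$ and any fixed $\varepsilon\in(0,1)$, there is no quasi-polynomial-time $N^{1-\varepsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$. Under the same assumption, no such algorithm distinguishes maximum likelihood at least $2^{-N^\varepsilon}$ from maximum likelihood at most $2^{-N}$.*
3. *For every fixed $K\ge3$, it is NP-hard to decide whether the minimum loss is finite.*

*Proof.* (1) Put $c_i=|\ln d_i(\ell_1)-\ln d_i(\ell_2)|\in[0,\infty]$. The loss equals a constant $c_0\ge0$ plus the sum of the $c_i$ over all errors. Call $\theta\in\{0,c_1,\dots,c_N\}$ *feasible* if some conjunction makes no error on the traces with $c_i>\theta$. As in Valiant's elimination algorithm [14], it suffices to test one conjunction: that of all predicates true on every such trace preferring $\ell_1$. Return this conjunction for the least feasible $\theta$. Its loss is at most $c_0+N\theta$. The largest $c_i$ among the errors of an optimal conjunction (or $0$, if there are none) is feasible. Hence the optimum is at least $c_0+\theta$.

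(2) Apply Theorem 1 with $\varepsilon/2$. A conjunction with $e$ errors has loss between $e\ln N$ and $e\ln N+2$. For large $N$, the minimum loss is therefore at most $2N^{\varepsilon/2}\ln N$ in the satisfiable case and at least $(N/3)\ln N$ otherwise. Both assertions follow.

(3) We reduce from hypergraph two-colorability, which is NP-complete [15]. Use one predicate per vertex. For each vertex, add a trace that falsifies only its predicate and has the uniform distribution on $\{\ell_1,\ell_2\}$. For each edge, add a trace that falsifies exactly the predicates of its vertices and has all its mass on $\ell_3$. If the likelihood is positive, the vertex sets used by $\varphi_1$ and $\varphi_2$ are disjoint and both meet every edge. This gives a proper coloring. Conversely, the two classes of a proper coloring give positive likelihood when $\varphi_3=\dots=\varphi_K=\mathtt{true}$. ∎

In *Red-Blue Set Cover* [6], one chooses sets that cover all blue elements and as few red elements as possible.

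**Corollary 1.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no polynomial-time $N^{1-\varepsilon}$-approximation for minimizing the disagreements of a monomial on $N$ unweighted examples, or for Red-Blue Set Cover on $N$ elements.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$. The first assertion is immediate. For the second, color a trace red if it prefers $\ell_1$ and blue otherwise. Associate with each predicate the set of traces that falsify it. The cost of a cover is then the number of errors of the corresponding conjunction. In the satisfiable case, the conjunction constructed in Section 4.4 errs only on red traces, so it is a cover. ∎

## 4 Constructing the Traces

Fix $\varepsilon$ and let $r=\lceil7/\varepsilon\rceil$. Let $\Phi$ have size $n$. After adding unused variables, identify its literals with $\{0,1\}^h$, where $h=O(\log n)$ and $h$ exceeds a sufficiently large constant depending on $\varepsilon$. Set

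$$k=3h,\qquad B=27r^2k,\qquad \mu=3kB,\qquad M=r\mu,\qquad \sigma=3rM=B^2/3,$$

$$t=2(M\mu+\sigma\mu^3)+1,\qquad D=M+t(4k+3)\binom{k+3}{3}.$$

All these numbers are polynomial in $\log n$. Let $q$ be the least prime exceeding $2^{D^{r^2}}$, and let $\mathbb F=\mathbb F_q$. Then $\log q\le D^{r^2}+1$, so time $q^{k^{O(1)}}$ is quasi-polynomial in $n$.

We write $\mathbf e_j$ for unit vectors. We repeatedly use the Schwartz–Zippel lemma: a nonzero polynomial of degree $d$ over $\mathbb F$ vanishes on at most a $d/q$ fraction of all points.

### 4.1 From Formulae to Polynomial Identities

Split the variables $\xi=(\xi_1,\dots,\xi_k)$ into three groups $\xi^1,\xi^2,\xi^3$ of size $h$. Let $\mathrm{cl}(\xi)$ be the multilinear extension of the indicator that the literals $\xi^1,\xi^2,\xi^3$ form a clause. Let $\mathrm{neg}$ be the multilinear extension of the indicator that two literals are complementary.

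Introduce $4k+3$ *unknowns*: $F_1,F_2,F_3$, and $F_{c,j}$ for $c\in[4]$, $j\in[k]$. Put $G_1=\mathrm{cl}(\xi)F_1F_2F_3$. Let $G_2,G_3,G_4$ be the expressions $\mathrm{neg}(\xi^a,\xi^b)(F_a+F_b-1)$ for $1\le a<b\le3$. Define

$$E_c=G_c-\sum_{j=1}^kF_{c,j}\,(\xi_j^2-\xi_j)\qquad(c\in[4]).$$

A *solution* assigns to each unknown a polynomial in $\mathbb F[\xi]$ of degree at most two in each variable, so that $F_a$ involves only $\xi^a$ for $a\in[3]$ and every $E_c$ becomes the zero polynomial.

**Lemma 1.** *There is a solution if and only if $\Phi$ is satisfiable.*

*Proof.* Given a satisfying assignment, let $A$ be the multilinear extension of the indicator of the false literals, and put $F_a=A(\xi^a)$. Each $G_c$ then vanishes on $\{0,1\}^k$ and has degree at most two in each variable. Divide it successively by the polynomials $\xi_j^2-\xi_j$. The remainder is multilinear and vanishes on the cube, so it is zero. The quotients are the required $F_{c,j}$.

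Conversely, in a solution every $G_c$ vanishes on the cube. Thus $F_a(l)+F_b(\bar l)=1$ for all literals $l$ and all $a<b$. Comparing these equations shows that $F_1,F_2,F_3$ define the same function $A$ on literals, and that $A(l)+A(\bar l)=1$. So the zeros of $A$ contain no complementary pair. By $G_1$, they contain a literal of every clause. ∎

### 4.2 Choosing the Projections

For a $k\times\mu$ matrix $L$ over $\mathbb F$, let $\mathcal T(L)$ be the space of trilinear forms $T$ on $\mathbb F^\mu$ such that:

- $T$ is alternating in its first two arguments;
- $T$ vanishes when both of its first two arguments lie in $\ker L$;
- $T$ vanishes when its third argument lies in $\ker L$.

We say that $L$ *avoids* a space $\Theta$ of trilinear forms if $L$ has rank $k$ and $\mathcal T(L)\cap\Theta=\{0\}$.

**Lemma 2.** *In time $q^{k^{O(1)}}$ one can find $k\times M$ matrices $Z_1,\dots,Z_t$ with the following property. For every $M\times\mu$ matrix $U$ of rank $\mu$ and every space $\Theta$ of trilinear forms on $\mathbb F^\mu$ with $\dim\Theta<\sigma$, some $Z_iU$ avoids $\Theta$.*

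*Proof.* Fix $\Theta$. We first find one matrix that avoids it. Divide the $\mu$ coordinates into $3B$ blocks of size $k$, indexed by $[3]\times\mathbb Z_B$. Consider the $B^2$ triples of blocks
$$J=\{(1,u),(2,v),(3,u+v)\}.$$
Two distinct blocks lie in at most one triple. Let $L_J$ map a vector to the sum of its three blocks in $J$. Each block in $J$ spans a complement of $\ker L_J$, and every other block lies in $\ker L_J$.

Suppose that for every $J$ there is a nonzero $T_J\in\mathcal T(L_J)\cap\Theta$. Fix $J$ and a block $I\in J$. By the first two defining conditions, there are indices $a\in I$ and $b$ such that $T_J(\mathbf e_a,\mathbf e_b,\cdot)\ne0$. Let $I'$ be the block containing $b$. By the third condition, this linear form is nonzero on each block of $J$. We can therefore choose $c$, in a block $I''\in J\setminus\{I,I'\}$, with $T_J(\mathbf e_a,\mathbf e_b,\mathbf e_c)\ne0$. Call $(a,b,c)$ the *marked entry* of $J$.

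If $T_{J'}$ is nonzero at this entry, then $J'$ contains $I''$ and at least one of $I,I'$. There is thus at most one such $J'\ne J$. Join $J$ to it, if it exists. The resulting graph has $B^2$ vertices and average degree at most two. By Turán's theorem, it has an independent set of size at least $B^2/3=\sigma$. The marked entries show that the corresponding forms are linearly independent, contradicting $\dim\Theta<\sigma$. Hence some $L_J$ avoids $\Theta$.

Next we show that most matrices avoid $\Theta$. Let $L$ have rank $k$, and view its rows $L_1,\dots,L_k$ as linear forms. Extending them to a basis shows that $\dim\mathcal T(L)$ does not depend on $L$, and that $\mathcal T(L)$ is spanned by the forms $(\mathbf e_a^*\wedge L_l)\otimes L_j$. The entries of these forms are quadratic in $L$. Select among them a basis at $L=L_J$, and append a basis of $\Theta$. The resulting matrix has a maximal minor that is nonzero at $L_J$. Multiply it by a $k\times k$ minor of $L$ that is nonzero at $L_J$. This gives a nonzero polynomial in $L$ of degree at most $3\mu^3$, and $L$ avoids $\Theta$ wherever this polynomial is nonzero.

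For fixed $U$ and uniform $Z$, the matrix $ZU$ is uniform. It therefore fails to avoid $\Theta$ with probability at most $3\mu^3/q\le q^{-1/2}$. There are at most $q^{M\mu+\sigma\mu^3}<q^{t/2}$ pairs $(U,\Theta)$. By the union bound, $t$ independent matrices have the required property with positive probability. Exhaustive search finds and verifies such matrices in the stated time. ∎

### 4.3 Sheets

Name the coordinates of $\mathbb F^D$ as follows. The first $M$ form a vector $x$. The others are $a_{i,F,\alpha}$, where $i\in[t]$, $F$ is an unknown, and $\alpha\in\mathbb Z_{\ge0}^k$ satisfies $|\alpha|\le3$. The intended value of $a_{i,F,\alpha}$ is $(\partial^\alpha F)(Z_ix)$.

Let $\mathcal E$ consist of the following polynomials, for all $i\in[t]$:

- each $E_c$, with $Z_ix$ substituted for $\xi$ and $a_{i,F,0}$ for each unknown $F$;
- $a_{i,F,3\mathbf e_j}$, for every $F$ and $j$;
- $a_{i,F_b,\mathbf e_j}$, for $b\in[3]$ and every $\xi_j$ outside the group $\xi^b$.

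The *contact forms* are

$$\omega_{i,F,\alpha}=da_{i,F,\alpha}-\sum_{j=1}^k a_{i,F,\alpha+\mathbf e_j}\,d(Z_ix)_j\qquad(|\alpha|\le2).$$

There are at most $D$ contact forms. The set $\mathcal E$ has at most $D$ members, each of degree at most $k+3$.

**Definition 3 (Flats and Sheets).** A *flat* is an affine map $u:\mathbb F^r\to\mathbb F^M$. A *sheet over $u$* is a polynomial map $\psi:\mathbb F^r\to\mathbb F^D$ of degree at most $2k$, with $x$-part $u$, such that $E\circ\psi=0$ for all $E\in\mathcal E$ and $\psi^*\omega=0$ for all contact forms $\omega$. These are polynomial identities. Explicitly, the second says that for each parameter $v_l$ of $\psi$,
$$\frac{\partial\psi_{i,F,\alpha}}{\partial v_l}=\sum_j\psi_{i,F,\alpha+\mathbf e_j}\frac{\partial(Z_iu)_j}{\partial v_l}.$$

There are $N_0=q^{(r+1)M}$ flats. For a set $\mathcal S$ of sheets, let $\Gamma(\mathcal S)\subseteq\mathbb F^D$ be the union of their images.

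**Theorem 3.**

1. *If $\Phi$ is satisfiable, there is a set $\mathcal S$ containing a sheet over every flat, with $|\Gamma(\mathcal S)|\le q^M$.*
2. *If $\Phi$ is unsatisfiable, every set $\mathcal S$ of sheets over pairwise distinct flats satisfies $|\Gamma(\mathcal S)|\ge|\mathcal S|/q^M$.*

*Proof.* For (1), take a solution from Lemma 1 and consider the map
$$x\longmapsto\bigl(x,\;((\partial^\alpha F)(Z_ix))_{i,F,\alpha}\bigr).$$
Its image has $q^M$ points. By the chain rule, its composition with any flat is a sheet. Part (2) follows from Lemmas 4 and 5, proved in Section 5. ∎

### 4.4 From Sheets to Traces

We use the following result of Guruswami, Umans and Vadhan [13].

**Fact 1.** *For every constant $\eta>0$, all positive integers $b\le a$ and every $\delta>0$, there is an explicit map $\mathrm{Ext}:\{0,1\}^a\times\{0,1\}^d\to\{0,1\}^o$, with $d=O_\eta(\log(a/\delta))$ and $o\ge(1-\eta)b$, that has the following property. If its first input has min-entropy at least $b$ and its second is independent and uniform, then its output is within statistical distance $\delta$ of uniform.*

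*Proof of Theorem 1.* Put $\eta=1/(r+1)<\varepsilon/7$, so that $q^M=N_0^\eta$. Encode points of $\mathbb F^D$ by $a=D\lceil\log q\rceil\le(\log N_0)^2$ bits. Apply Fact 1 with $b=\lfloor(1-2\eta)\log N_0\rfloor$ and $\delta=N_0^{-2\gamma}$. For a sufficiently small constant $\gamma\in(0,\eta/2]$, the number of seeds is at most $N_0^\eta$. Truncate the output to $o=\lfloor(1-\eta)b\rfloor$ bits. Then $N_0^{1-4\eta}\le2^o\le N_0$.

Partition $[N_0]$ into $2^o$ classes of size at most $2N_0/2^o$, indexed by the output strings. For $w\in\mathbb F^D$, let $H(w)$ be the union of the classes $\mathrm{Ext}(w,\cdot)$ over all seeds. Write $H(\Gamma)=\bigcup_{w\in\Gamma}H(w)$. Then

$$|H(w)|\le2N_0^{5\eta},\qquad\text{and}\qquad |H(\Gamma)|\ge N_0-2N_0^{1-2\gamma}\ \text{ if }|\Gamma|\ge N_0^{1-2\eta}. \tag{1}$$

The second bound holds because the extractor, applied to the uniform distribution on $\Gamma$, misses at most $\delta2^o$ strings.

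The instance has one predicate $p_\psi$ per sheet, and $N=2N_0$ traces:

- For each $j\in[N_0]$, a trace preferring $\ell_1$. It falsifies $p_\psi$ exactly when $j\in H(\psi(\mathbb F^r))$.
- For each flat $u$, a trace preferring $\ell_2$. It falsifies $p_\psi$ exactly when $\psi$ lies over $u$.

Each trace gives its preferred label probability $1-1/N$. The number of candidate polynomial maps is at most $q^{D(2k+1)^r}\le q^{D^{r+1}}$, so the instance can be constructed in quasi-polynomial time. Since $D^{r+1}\le D^{\varepsilon r^2}\le(\log q)^\varepsilon$ and $q\le N$, we have $m\le N^{(\log N)^\varepsilon}$.

The number of errors of $\bigwedge_{\psi\in\mathcal S}p_\psi$ is exactly

$$|H(\Gamma(\mathcal S))|+\#\{u:\text{no sheet in }\mathcal S\text{ lies over }u\}. \tag{2}$$

If $\Phi$ is satisfiable, take $\mathcal S$ from Theorem 3(1). The second term is zero, and the first is at most $2N_0^{6\eta}\le N^\varepsilon$.

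Suppose that $\Phi$ is unsatisfiable. If $\mathcal S$ has sheets over fewer than $N_0^{1-\eta}$ flats, the second term of (2) exceeds $N_0-N_0^{1-\eta}$. Otherwise, keep one sheet over each of these flats. Theorem 3(2) gives $|\Gamma(\mathcal S)|\ge N_0^{1-2\eta}$, and (1) bounds the first term from below. Finally, a conjunction containing $\neg p_\psi$ is true on at most $q^r\cdot2N_0^{5\eta}\le2N_0^{1-\eta}$ of the traces preferring $\ell_1$. In every case there are at least
$$N_0-2N_0^{1-2\gamma}\ge N/2-N^{1-\gamma}$$
errors. ∎

## 5 Soundness Analysis

It remains to prove Theorem 3(2). We work in a power series ring $R=\mathbb F[[y_1,\dots,y_s]]$, with maximal ideal $\mathfrak m$ and partial derivatives $\partial_1,\dots,\partial_s$. The *order* of a series is the least degree of a nonzero term, or $\infty$ for the zero series. A *vector field* is an $R$-linear combination of the $\partial_l$. It maps $\mathfrak m^\kappa$ into $\mathfrak m^{\kappa-1}$. The bracket $[X,X']=XX'-X'X$ of two vector fields is again a vector field.

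### 5.1 From a Small Union to a Formal Manifold

The first lemma trades multiplicity for degree. It is a special case of the Frobenius argument for symbolic powers [23], and we include the proof.

**Lemma 3.** *Let $s\ge1$, and let $P\in\mathbb F[z_1,\dots,z_s]$ be nonzero and vanish with multiplicity at least $2s$ at every point of $W\subseteq\mathbb F^s$. Then some nonzero polynomial of degree at most $\frac23\deg P$ vanishes on $W$.*

*Proof.* There is a unique expansion
$$P^{(q+1)/2}=\sum_{\alpha\in\{0,\dots,q-1\}^s}z^\alpha P_\alpha(z_1^q,\dots,z_s^q).$$
At $w\in W$, the left side has multiplicity greater than $s(q-1)$. It therefore lies in the ideal generated by the polynomials $(z_l-w_l)^q=z_l^q-w_l$. The displayed monomials $z^\alpha$ form a basis modulo this ideal, so $P_\alpha(w)=0$ for every $\alpha$. Some $P_\alpha$ is nonzero, and its degree is at most $\frac{q+1}{2q}\deg P\le\frac23\deg P$. ∎

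For $g\in R^D$, write $g_x$ and $g_{i,F,\alpha}$ for its coordinates.

**Lemma 4.** *Let $\mathcal S$ be a set of sheets over pairwise distinct flats, with $|\Gamma(\mathcal S)|<|\mathcal S|/q^M$. Then there are $s<\sigma$, a tuple $g\in R^D$ and vector fields $X_1,\dots,X_\mu$ such that:*

*(a) $E(g)\in\mathfrak m^{2D}$ for all $E\in\mathcal E$;*

*(b) for all $b,i,F$ and $|\alpha|\le2$,*
$$X_bg_{i,F,\alpha}\equiv\sum_jg_{i,F,\alpha+\mathbf e_j}\,X_b(Z_ig_x)_j\pmod{\mathfrak m^{2D}};$$

*(c) the $M\times\mu$ matrix $U$ with columns $(X_bg_x)(0)$ has rank $\mu$.*

*Proof.* Write $\Gamma=\Gamma(\mathcal S)$, and note that $|\Gamma|<q^{rM}$. Let $\nu$ be the distribution of $\psi(v)$ for uniform $(\psi,v)\in\mathcal S\times\mathbb F^r$. Put $\Lambda=2^{D^2}$.

**Step 1: a maximal system of equations.** Call a tuple $(Q_1,\dots,Q_e)$ of polynomials on $\mathbb F^D$ *admissible* if:

- their degrees are at most $\Lambda^e\sqrt q$;
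- the points of $\Gamma$ at which they all vanish and have linearly independent gradients have measure at least $\Lambda^{-e}$.

The empty tuple is admissible. Choose an admissible tuple with $e$ maximal, so $e\le D$. Put
$$s=D-e,\qquad d=\Lambda^e\sqrt q,\qquad \delta=2^{-D}\Lambda^{-e}.$$
The Jacobian has at most $2^D$ minors of size $e$. Hence there are one such minor $\Delta$ and a set $W\subseteq\Gamma$ with $\nu(W)\ge\delta$ on which all $Q_j$ vanish and $\Delta$ is nowhere zero. (If $e=0$, take $\Delta=1$.) Call the $s$ coordinates outside the columns of $\Delta$ *free*, and denote them by $z_1,\dots,z_s$.

For $w\in W$, the formal implicit function theorem gives $g_w\in R^D$ with $g_w(0)=w$, with free coordinates $z_l(w)+y_l$, and with $Q_j(g_w)=0$ for all $j$. Write $\operatorname{ord}_wP$ for the order of $P(g_w)$. Differentiate the equations $Q_j(g_w)=0$ and apply Cramer's rule. This gives derivations $V_1,\dots,V_s$ of the polynomial ring, independent of $w$ and with coefficients of degree at most $Dd$, such that

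$$(V_lP)(g_w)=\Delta(g_w)\,\partial_l\bigl(P(g_w)\bigr). \tag{3}$$

**Step 2: zeros of small order are rare.** We claim that every polynomial $P$ of degree at most $Dd$ satisfies

$$\nu\{w\in W:1\le\operatorname{ord}_wP\le2D\}\le2^{-D^2/2}\,\delta. \tag{4}$$

A nonzero homogeneous polynomial of degree between $1$ and $2D<q$ has a nonzero partial derivative. Also, $\Delta(g_w)$ is a unit. So for $w$ in the set in (4), equation (3) shows that some word of length less than $2D$ in the $V_l$ turns $P$ into a polynomial $P'$ with $\operatorname{ord}_wP'=1$. There are at most $D^{2D}$ words, and each resulting $P'$ has degree at most $Dd+2D^2d\le\Lambda d$.

If $\operatorname{ord}_wP'=1$, then $P'(w)=0$ and the gradient of $P'$ at $w$ fails to annihilate some vector $(\partial_lg_w)(0)$. The gradients of the $Q_j$ annihilate all these vectors. Thus the gradients of $Q_1,\dots,Q_e,P'$ are independent at $w$. By the maximality of $e$, for each fixed $P'$ such points have measure less than $\Lambda^{-e-1}$. Summing over words gives the bound $D^{2D}\Lambda^{-e-1}\le2^{-D^2/2}\delta$, which proves (4).

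**Step 3: the dimension is small.** Suppose $s\ge\sigma$. There are more than $q^{\sigma/3}=q^{rM}$ monomials in $z_1,\dots,z_\sigma$ with all exponents at most $q^{1/3}$. Hence some nonzero polynomial in the free coordinates, of degree at most $\sigma q^{1/3}\le\sqrt q$, vanishes on $W$.

For a polynomial in the free coordinates, $\operatorname{ord}_w$ is its usual multiplicity at the projection of $w$. By (4), after we discard measure at most $2^{-D^2/2}\delta$, the multiplicity exceeds $2D\ge2s$ at every remaining point. Lemma 3 then gives a nonzero polynomial in the free coordinates, of at most two thirds the degree, that vanishes at those points.

Repeat this $\lceil\log q\rceil$ times. Since $\lceil\log q\rceil2^{-D^2/2}<1$, some point remains. Since $(2/3)^{\log q}\sqrt q<1$, the last polynomial is a nonzero constant. This is a contradiction, so $s<\sigma$.

**Step 4: choosing a base point.** Call $\psi\in\mathcal S$ *rich* if $\Pr_v[\psi(v)\in W]\ge\delta/2$. Then

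$$\Pr_{\psi,v}[\psi\text{ is rich and }\psi(v)\in W]\ge\delta/2. \tag{5}$$

The polynomial $Q_j\circ\psi$ has degree at most $2kd$, and
$$2kd/q\le2k\Lambda^D/\sqrt q<2^{-D-1}\Lambda^{-D}\le\delta/2.$$
Thus $Q_j\circ\psi$ is the zero polynomial whenever $\psi$ is rich.

For $w\in W$, consider all *tangent vectors* $\frac{\partial\psi}{\partial v_l}(v)$ with $\psi$ rich and $\psi(v)=w$. Call $w$ *narrow* if their $x$-parts span a space of dimension less than $\mu$.

The sheets in $\mathcal S$ lie over distinct flats. A pair $(\psi,v)$ with $\psi(v)=w$ is therefore determined by $v$ and the linear part of the flat of $\psi$. For narrow $w$, there are consequently at most $q^rq^{r(\mu-1)}=q^M$ such pairs with $\psi$ rich. The total contribution of narrow points to (5) is at most
$$\frac{|\Gamma|q^M}{|\mathcal S|q^r}<q^{-r}<\delta/4.$$

Let $A$ be the polynomial matrix whose rows are the gradients of the $Q_j$ and the coefficient vectors of the contact forms. It has $D$ columns and at most $2D$ rows. Let $\mathcal P$ consist of $\mathcal E$ and all minors of $A$. This set has at most $2^{4D}$ members, each of degree at most $Dd$. By (4), the points of $W$ at which some member has order between $1$ and $2D$ have measure less than $\delta/4$.

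Comparing these bounds with (5), we find a point $w\in W$ that is not narrow and for which $g=g_w$ satisfies

$$P\in\mathcal P\text{ and }P(w)=0\quad\Longrightarrow\quad P(g)\in\mathfrak m^{2D}. \tag{6}$$

All members of $\mathcal E$ vanish on $\Gamma$, so (a) holds.

**Step 5: extending tangent vectors.** Choose tangent vectors $\mathbf v_1,\dots,\mathbf v_\mu$ at $w$ with independent $x$-parts. They lie in $\ker A(w)$, because the $Q_j$ and the contact forms vanish identically on rich sheets.

Let $\rho$ be the rank of $A(w)$. Choose an invertible $\rho\times\rho$ submatrix of $A(w)$ whose rows include the $e$ gradient rows. The same submatrix of $A(g)$ is invertible over $R$. Keep the entries of $\mathbf v_b$ outside its columns fixed, and solve for the other entries so that the chosen $\rho$ rows of $A(g)$ annihilate the vector. This gives $\tilde{\mathbf v}_b\in R^D$ with $\tilde{\mathbf v}_b(0)=\mathbf v_b$.

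The remaining entries of $A(g)\tilde{\mathbf v}_b$ are linear combinations of entries of the Schur complement. Each entry of the Schur complement is a minor of size $\rho+1$ divided by a unit. By (6), $A(g)\tilde{\mathbf v}_b\equiv0\pmod{\mathfrak m^{2D}}$.

Let $X_b$ be the vector field whose coefficients are the free coordinates of $\tilde{\mathbf v}_b$. The vectors $X_bg$ and $\tilde{\mathbf v}_b$ have the same free coordinates, and both are annihilated exactly by the gradient rows. Since $\Delta(g)$ is a unit, they are equal. This proves (b) and (c). ∎

### 5.2 From the Manifold to an Assignment

**Lemma 5.** *If $s<\sigma$ and $g,X_1,\dots,X_\mu$ satisfy (a)–(c) of Lemma 4, then $\Phi$ is satisfiable.*

*Proof.* We select one copy $i$ and construct vector fields that act on its unknowns like commuting partial derivatives.

**Step 1: selecting a copy.** Define trilinear forms $\theta_1,\dots,\theta_s$ on $R^\mu$ by
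$$[[X_a,X_b],X_c]=\sum_{l=1}^s\theta_l(\mathbf e_a,\mathbf e_b,\mathbf e_c)\,\partial_l.$$
For $v\in\mathbb F^s$, substitute $y=\pi v$, where $\pi$ is a new variable. In the $\mathbb F((\pi))$-span of the resulting $s$ forms, consider the forms with all entries in $\mathbb F[[\pi]]$. Let $\Theta_v$ be the space of their constant terms. Forms with independent constant terms are independent over $\mathbb F((\pi))$, so $\dim\Theta_v\le s<\sigma$.

By Lemma 2 and averaging, there is an $i$ such that $L=Z_iU$ avoids $\Theta_v$ for at least a $1/t$ fraction of all $v$. Fix this $i$.

From now on, write $\xi_j=(Z_ig_x)_j\in R$. Let $\tilde L$ be the $k\times\mu$ matrix with entries $X_b\xi_j$. Since $\tilde L(0)=L$ has rank $k$, the matrix $\tilde L$ has a right inverse $\tilde L^+$ over $R$.

*Claim A. Let $\kappa\le D$. Let $T$ be a trilinear form on $R^\mu$ that satisfies the three conditions of Section 4.2 with respect to $\tilde L$. If $T$ is congruent modulo $\mathfrak m^\kappa$ to an $R$-linear combination $T'$ of the $\theta_l$, then $T\equiv0\pmod{\mathfrak m^\kappa}$.*

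Suppose not. Let $o<\kappa$ be the least order of an entry of $T$. For $v\in\mathbb F^s$, let $T_v$ be the form obtained by evaluating the degree-$o$ part of $T$ at $y=v$. This is the constant term of $\pi^{-o}T'|_{y=\pi v}$, so $T_v\in\Theta_v$.

Every $\mathbf u\in\ker L$ is the constant term of the vector $\mathbf u-\tilde L^+\tilde L\mathbf u\in\ker\tilde L$. Substituting such vectors into $T$ and taking degree-$o$ parts shows that $T_v\in\mathcal T(L)$. Hence $T_v=0$ for at least a $1/t>D/q$ fraction of all $v$. By Schwartz–Zippel, the degree-$o$ part of $T$ is zero. This contradiction proves Claim A.

**Step 2: a property preserved by differentiation.** Let $\mathcal H$ be the $R$-span of $X_1,\dots,X_\mu$. The columns of $\tilde L^+$ give $Y_1,\dots,Y_k\in\mathcal H$ with $Y_j\xi_l=1$ if $j=l$ and $Y_j\xi_l=0$ otherwise. For any vector field $X$, put
$$X^\circ=X-\sum_j(X\xi_j)Y_j.$$
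The map $X\mapsto X^\circ$ is $R$-linear and maps $\mathcal H$ into itself. We have $X^\circ\xi_j=0$ and $Y_j^\circ=0$ for all $j$. Also, $X^\circ=X$ whenever $X$ annihilates all the $\xi_j$. For all vector fields $X,X'$ and all $f\in R$, the product rule gives

$$[X,X']^\circ f=X(X'^\circ f)-X'(X^\circ f)+\sum_j\bigl((XY_jf)(X'\xi_j)-(X'Y_jf)(X\xi_j)\bigr). \tag{7}$$

Call $f$ *$\kappa$-tame* if $X^\circ f$ and $[X,X']^\circ f$ lie in $\mathfrak m^\kappa$ for all $X,X'\in\mathcal H$. It suffices to check this on the generators, since a bracket of elements of $\mathcal H$ is an $R$-linear combination of the $X_a$ and the $[X_a,X_b]$.

*Claim B. If $f$ is $\kappa$-tame and $3\le\kappa\le D$, then $[Y_j,Y_l]f\in\mathfrak m^\kappa$ for all $j,l$, and every $Y_jf$ is $(\kappa-2)$-tame.*

The field $[Y_j,Y_l]$ annihilates $\xi_1,\dots,\xi_k$, so it equals $[Y_j,Y_l]^\circ$. This proves the first assertion.

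Write $f_j=Y_jf$. For $X\in\mathcal H$, identity (7) applied to the pair $X^\circ,Y_j$ reads
$$[X^\circ,Y_j]^\circ f=-Y_j(X^\circ f)+X^\circ f_j.$$
Therefore

$$X^\circ f_j\in\mathfrak m^{\kappa-1}\qquad(X\in\mathcal H). \tag{8}$$

Apply (7) to $f_j$ and the pair $X_a,X_b$. By (8), modulo $\mathfrak m^{\kappa-2}$ we have

$$[X_a,X_b]^\circ f_j\equiv C_j(a,b):=\sum_l\bigl((X_aY_lf_j)\tilde L_{lb}-(X_bY_lf_j)\tilde L_{la}\bigr). \tag{9}$$

Next apply (7) to $f$, with $X=[X_a,X_b]$ and $X'=X_c$. The first two terms lie in $\mathfrak m^{\kappa-1}$ because $f$ is $\kappa$-tame. In the sum, substitute $Xf_j=X^\circ f_j+\sum_l(X\xi_l)Y_lf_j$, and likewise for $X'$. The sum becomes
$$\sum_j(X^\circ f_j)(X'\xi_j)-\sum_j(X'^\circ f_j)(X\xi_j)+\sum_{j,l}([Y_l,Y_j]f)(X\xi_l)(X'\xi_j).$$
Its second part lies in $\mathfrak m^{\kappa-1}$ by (8), and its third part lies in $\mathfrak m^\kappa$. Using (9) for the first part, we obtain

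$$[[X_a,X_b],X_c]^\circ f\equiv\sum_jC_j(a,b)\,\tilde L_{jc}\pmod{\mathfrak m^{\kappa-2}}. \tag{10}$$

Let $T$ be the trilinear form whose $(a,b,c)$ entry is the right side of (10). By the definition of $C_j$, it satisfies the three conditions of Section 4.2 exactly with respect to $\tilde L$. The left side of (10) is the corresponding entry of $\sum_l(\partial_l^\circ f)\theta_l$. Claim A therefore gives $T\equiv0\pmod{\mathfrak m^{\kappa-2}}$.

Substituting the columns of $\tilde L^+$ in the third argument of $T$ gives $C_j(a,b)\in\mathfrak m^{\kappa-2}$. Together with (8) and (9), this proves Claim B.

**Step 3: the unknowns are tame.** Fix an unknown $F$ and abbreviate $g_\alpha=g_{i,F,\alpha}$. Property (b) extends by linearity to all of $\mathcal H$. In particular,
$$Y_jg_\alpha\equiv g_{\alpha+\mathbf e_j}\pmod{\mathfrak m^{2D}}\qquad(|\alpha|\le2).$$
For $X\in\mathcal H$, it follows that $X^\circ g_0\in\mathfrak m^{2D}$ and
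$$XY_jg_0\equiv\sum_lg_{\mathbf e_j+\mathbf e_l}\,X\xi_l\pmod{\mathfrak m^{2D-1}}.$$
The coefficients $g_{\mathbf e_j+\mathbf e_l}$ are symmetric in $j$ and $l$. So for $f=g_0$ and $X,X'\in\mathcal H$, the sum in (7) vanishes modulo $\mathfrak m^{2D-1}$. Hence $g_0$ is $D$-tame.

Now consider a word of length at most $7k$ in the $Y_j$, applied to $g_0$. By Claim B, applying its last $c$ letters gives a $(D-2c)$-tame series. Exchanging two adjacent letters therefore changes the final result by an element of $\mathfrak m^{D-14k}\subseteq\mathfrak m$. Thus the constant term of the result does not depend on the order of the letters.

Finally, (a) and (b) give

$$Y_j^3g_0\in\mathfrak m^{2D-2}\ \text{ for all }j,\qquad Y_jg_0\in\mathfrak m^{2D}\ \text{ if }F=F_b\text{ and }j\text{ is outside group }b. \tag{11}$$

**Step 4: recovering a solution.** Introduce variables $\zeta_1,\dots,\zeta_k$ and define
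$$\operatorname{Tay}(f)=\sum_{|\alpha|\le7k}\bigl(Y_1^{\alpha_1}\cdots Y_k^{\alpha_k}f\bigr)(0)\,\frac{\zeta^\alpha}{\alpha!}.$$
The factorials are invertible because $q>7k$. By the Leibniz rule, $\operatorname{Tay}$ is an $\mathbb F$-algebra homomorphism from $R$ to $\mathbb F[\zeta]/(\zeta)^{7k+1}$. It maps $\xi_j$ to $\xi_j(0)+\zeta_j$, and it maps $\mathfrak m^{2D}$ to zero.

For each unknown $F$, let $\hat F(\zeta)$ be the polynomial $\operatorname{Tay}(g_{i,F,0})$. Step 3 lets us reorder the derivatives in each of its coefficients. By (11), $\hat F$ has degree at most two in each variable, and $\hat F_b$ involves only the variables of group $b$.

Applying $\operatorname{Tay}$ to (a) shows that
$$E_c\bigl(\xi(0)+\zeta,\;(\hat F(\zeta))_F\bigr)\equiv0\pmod{(\zeta)^{7k+1}}.$$
The left side has degree at most $k+3\cdot2k=7k$, so it is the zero polynomial. Translating the variables by $\xi(0)$ gives a solution. By Lemma 1, $\Phi$ is satisfiable. ∎

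Lemmas 4 and 5 prove Theorem 3(2), which completes the proof of Theorem 1.

## 6 Related Work

**Learning Conjunctions.** Minimizing the disagreements of a monomial was shown to be NP-hard by Kearns and Li [2]. Feldman [3] proved that it is NP-hard to distinguish error rate $\varepsilon$ from error rate $1/2-\varepsilon$ for constant $\varepsilon$. Under a quasi-polynomial-time assumption, he extended this to rates $2^{-(\log n)^c}$ with $c<1$. Nock and Nielsen [5] also study the hardness of beating a constant prediction, and Feldman et al. [4] extend the constant gap to halfspace hypotheses. For conjunctions, Theorem 1 replaces the two rates by $N^{-1+\varepsilon}$ and $1/2-N^{-\gamma}$.

**Covering and Constraint Problems.** Dinur and Safra [8] proved NP-hardness within $2^{(\log n)^{1-o(1)}}$ for depth-three Minimum Monotone Satisfying Assignment, which is equivalent to Red-Blue Set Cover [6, 10]. The PCP of [9] improves the $o(1)$ term. Miettinen [7] transferred such bounds to the version with errors on both sides. A recent account of these problems appears in [11].

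Chlamtáč, Makarychev and Vakilian [10] give an $\tilde O(m^{1/3})$-approximation for $m$ sets. They also derive hardness within about $m^{1/4-\varepsilon}$ from the average-case Dense-vs-Random conjecture. Our bound concerns the number of elements and rests on a worst-case assumption.

The closest result in spirit is that of Dinur and Manurangsi [12]. Under the Exponential Time Hypothesis, they obtain hardness for 2-CSPs that is nearly linear in the number of variables, by allowing a superpolynomial alphabet. We separate traces from predicates in the same way.

**Techniques.** Several of our ingredients come from earlier work.

- Lemma 1 uses standard arithmetization [16] and the certificate for vanishing on a cube from [17]. Charging for the local values used by a proof follows [8]. Dispersers were used to amplify minimization gaps by Umans [25].
- Interpolation and power series lifting appear in analyses of low-degree tests [18, 19]. Short lists are also decoded algebraically in OpenAI's reduction for the closest vector problem [27].
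- Lemma 4 builds on the polynomial method for joints [20, 21, 22]. Lemma 3 is a positive-characteristic form of the Waldschmidt–Skoda bound, proved by the argument of Hochster and Huneke [23].
- The triples in Lemma 2 form a design of the kind used by Nisan and Wigderson [24].
- Contact forms and identity (7) belong to classical integrability theory [26].

The step we believe to be new is the use of many projections to force one copy of a differential system to be integrable on any manifold of small dimension.

## 7 Conclusion

**Summary.** Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the optimal exponent of $N$ for approximating the loss of a two-label conjunctive discriminant is one. Even when a conjunction explains all but $N^\varepsilon$ traces, no efficient algorithm can always find one that does noticeably better than a constant prediction.

**Future Work.** Two questions remain. The first is whether the two-label bound holds assuming only $\mathrm P\ne\mathrm{NP}$. The second is whether the factor $N^{1-\varepsilon}$ can be obtained with polynomially many predicates. In our reduction, this would require sheets that can be described with $O(\log N)$ bits.
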